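# ON A SHARP DURATION-DISPERSION INEQUALITY FOR MULTIPLE LIABILITIES

Claude

*Autonomous unpublished manuscript*

**Summary.** The inequality of Kałuszka and Kondratiuk-Janyska (2004) concerns a long bond portfolio held against one liability. We extend it to finite liability streams and to short positions, for classes of forward rate shocks that are closed under a truncation. For shocks whose rises obey a continuous concave modulus we find the exact exponent. It consists of a duration gap term and a new dispersion measure. If the shocks are also bounded at the outflow dates, the exponent gives the worst-case loss up to a factor that does not depend on the portfolio. If moreover the modulus is a fixed power and the dates lie on a regular calendar, the worst case can be approximated in polynomial time.

**Keywords:** Immunization, multiple liabilities, duration, dispersion, modulus of continuity.

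## 1. INTRODUCTION

An investor who funds future obligations with bonds needs to know what fraction of them stays covered after interest rates move. Redington (1952) and Fisher and Weil (1971) answered this for parallel movements by matching durations. Fong and Vasicek (1984), Nawalkha and Chambers (1996), Balbás and Ibáñez (1998) and Balbás et al. (2002) admitted other movements and bounded the loss by a dispersion of the payments. Kałuszka and Kondratiuk-Janyska (2004) combined the duration gap and the dispersion in one exponential inequality. They assumed one liability and no short sales, and suggested that several liabilities be immunized one at a time. Under the same two assumptions the worst case over a convex class of shocks is a convex program; see Luxenberg et al. (2024), who also show that linearization is conservative.

With several liabilities or short positions this convexity is lost, and linearization may understate the loss. Shiu (1988) characterized immunization against convex shift factors. Uberti (1997) and Hürlimann (2002) derived bounds under convexity-type conditions on these factors. Further bounds are due to Kondratiuk-Janyska and Kałuszka (2006), Gajek and Krajewska (2013) and Boczek and Kałuszka (2018), and maxmin hedges were studied by Balbás and Romera (2007). De Vries and Toda (2026) treat general liabilities and portfolio constraints. They regard the nonlinear problem as intractable and solve it to first order, for shocks spanned by given basis functions, with an additive error that grows with leverage.

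Our purpose is to obtain guarantees for the nonlinear problem. Theorem 1 extends the 2004 inequality to several liabilities and short positions, for the classes of shocks that we call stable. The other results concern shocks whose rises obey a continuous concave modulus. Theorem 2 identifies the exact exponent, which improves on the 2004 exponent even for one liability. For shocks bounded at the outflow dates, theorem 3 gives a *relative* error that is independent of leverage. Under the same bound, and for dates on a grid, theorem 4 approximates the nonconvex worst case to any accuracy.

## 2. PRELIMINARY NOTATIONS

All payments fall in a finite set $\mathcal T\subset[0,T]$. Let $L_t\ge0$ be the present value of the liability due at $t$, in units such that $\sum_tL_t=1$. If $c_{it}$ is the present value of the payment of the $i$th bond at $t$, then a portfolio $q=(q_1,\dots,q_n)$ pays $c_t=\sum_iq_ic_{it}$. We fix a set $\mathcal M\subset\mathcal T$ of *outflow dates* which contains every $t$ with $L_t>0$. Its first and last elements are $m_-$ and $m_+$.

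**Definition.** A portfolio $q$ is **feasible** if $\sum_tc_t=1$ and $c_t\ge0$ for all $t\notin\mathcal M$.

The choice $\mathcal M=\mathcal T$ allows arbitrary short positions. With $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, put

$$\sigma_t=c_t-L_t,\qquad \tau=\sum_t\sigma_t^-,\qquad S=\sum_tc_t^-,\qquad D(q)=\sum_ttc_t,\qquad D_L=\sum_ttL_t .$$

Thus $\sum_t\sigma_t=0$, and $S=0$ for a long portfolio. Throughout, $\infty\cdot0=0$.

A shock is an integrable function $k$, defined at every point of $[0,T]$, which is added to the forward rate. Write $F_k(t)=\int_0^tk(s)\,ds$ and $B(k)=\sum_tL_te^{-F_k(t)}$. The funding ratio and its guaranteed value over a class $K$ are

$$V(q,k)=\frac1{B(k)}\sum_tc_te^{-F_k(t)},\qquad V(q,K)=\inf_{k\in K}V(q,k).$$

For one liability, due at $m$, $V(q,k)$ is the time-$m$ value of the portfolio per unit of liability. The linearized worst-case loss is

$$\rho=\rho(q,K)=\sup_{k\in K}\sum_t\sigma_tF_k(t).$$

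We denote by $\kappa$ any finite constant such that

$$e^{-F_k(m)}\le\kappa B(k)\qquad\text{for all }k\in K,\ m\in\mathcal M. \tag{1}$$

If a liability is due at every date in $\mathcal M$, one may take $\kappa=1/\min_{m\in\mathcal M}L_m$. In particular, $\kappa=1$ serves for $\mathcal M=\{m\}$.

For real $z$, let $k^z(t)=k(t)$ if $F_k(t)<z$, and $k^z(t)=0$ otherwise. Then

$$F_{k^z}=\min(F_k,z)-\min(0,z).$$

**Definition.** A nonempty class $K$ is **stable** if $k^z\in K$ for all $k\in K$ and all real $z$.

## 3. DURATION-DISPERSION PORTFOLIOS FOR MULTIPLE LIABILITIES

Consider first one liability, due at $m$, and a long portfolio. Kałuszka and Kondratiuk-Janyska (2004) studied the shocks with $\int_m^t(k(s)-A(k))\,ds\le W(t)$ and $|A(k)|\le a$. Here $A$ is a functional measuring the level of the shock, and $W\ge0$ is convex with $W(m)=0$. For this class they proved

$$V(q,K)\ge\exp\big(-a|m-D(q)|-M^W\big),\qquad M^W=\sum_tW(t)c_t, \tag{2}$$

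and recommended the strategy

P1: minimize $a|m-D(q)|+M^W$ over feasible portfolios.

Their proof applies the Jensen inequality to the weights $c_t$. The net weights $\sigma_t$ have both signs, so we first pass through the truncated shocks.

**Theorem 1.** Let $K$ be stable and let $\kappa$ satisfy (1). For a feasible portfolio with $\tau>0$, put $\theta=\min(\kappa\tau,\,1+\kappa S)$. Then

$$V(q,K)\ge1-\theta\big(1-e^{-\kappa\rho/\theta}\big). \tag{3}$$

In particular, every feasible portfolio satisfies $V(q,K)\ge1-\kappa\rho$, and every long one satisfies

$$V(q,K)\ge e^{-\kappa\rho}. \tag{4}$$

*Proof.* If $\tau=0$, then $\sigma=0$, $\rho=0$ and $V(q,K)=1$. Let $\tau>0$, fix $k\in K$ and write $F=F_k$. Define $\nu_t=\sigma_t^-e^{-F(t)}/B(k)$. By (1), $\nu_t\le\kappa\sigma_t^-$. Since also $\sigma_t^-\le L_t+c_t^-$, we have $\sum_t\nu_t\le\theta$. This settles the case $\rho=\infty$, because $1-V(q,k)\le\sum_t\nu_t$.

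Let $\rho<\infty$ and put

$$h(z)=\sum_t\sigma_t\min(F(t),z)=-\sum_t\sigma_t(z-F(t))^+,\qquad H(z)=\sum_t\sigma_t^-(z-F(t))^+ .$$

Stability gives $h\le\rho$, and in particular $\rho\ge0$. Clearly $h\le H$. The function $H$ is continuous and nondecreasing, with range $[0,\infty)$. Choose $z_0$ with $H(z_0)=\rho$. Then $h(z)\le H(\min(z,z_0))$ for all $z$.

Put $x_t=(z_0-F(t))^+$. Since $\int_{\mathbb R}e^{-z}(z-y)^+dz=e^{-y}$, we obtain

$$-\sum_t\sigma_te^{-F(t)}=\int_{\mathbb R}e^{-z}h(z)\,dz\le\int_{\mathbb R}e^{-z}H(\min(z,z_0))\,dz=\sum_t\sigma_t^-e^{-F(t)}(1-e^{-x_t}).$$

Hence $1-V(q,k)\le\sum_t\nu_t(1-e^{-x_t})$. Moreover, $\sum_t\nu_tx_t\le\kappa H(z_0)=\kappa\rho$.

Now apply the Jensen inequality to the concave function $1-e^{-x}$, with mass $\nu_t/\theta$ at $x_t$ and the remaining mass at zero. This gives (3). Finally, $\theta(1-e^{-u/\theta})$ is at most $u$ and is nondecreasing in $\theta$, while $\theta\le1$ when $S=0$. □

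Since $\rho(q,K)$ is a supremum of affine functions of $q$, the theorem suggests a convex problem:

P2: minimize $\rho(q,K)$ over the feasible portfolios available to the investor.

**Example 1.** For each $m\in\mathcal M$ let $W_m\ge0$ be any function. Let $K$ consist of the shocks such that, for each $m\in\mathcal M$, some real $\alpha_m$ with $|\alpha_m|\le a$ satisfies

$$\int_m^t(k(s)-\alpha_m)\,ds\le W_m(t),\qquad0\le t\le T.$$

This class is stable: for $k^z$, keep $\alpha_m$ if $F_k(m)<z$ and replace it by zero otherwise.

For $\mathcal M=\{m\}$ the class contains the one in (2), whatever the functional $A$. Here $\kappa=1$, $\theta=1-c_m$ and $\rho\le a|m-D(q)|+M^W$. For $c_m<1$, inequality (3) therefore gives

$$V(q,K)\ge c_m+(1-c_m)\exp\Big(-\frac{a|m-D(q)|+M^W}{1-c_m}\Big).$$

This implies (2), and it is strictly stronger if $c_m>0$ and the exponent is nonzero.

For several liabilities, suppose that $c=\sum_mL_m\pi_m$, where each $\pi_m$ is a probability vector on $\mathcal T$. Let $\rho_m$ be the measure in P1 computed for $\pi_m$ and $W_m$. Then $\rho\le\sum_mL_m\rho_m$, and (4) gives the guarantee $\exp(-\kappa\sum_mL_m\rho_m)$. Applying (2) to each liability gives $\exp(-\max_m\rho_m)$.

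**Example 2.** Equality can hold in (3) with $\kappa>1$. Take the stable class $K=\{k:|k|\le a\}$ with $0<a<\infty$. Let $\mathcal M=\{0,T\}$, $c_0=1$ and $L_T=1-L_0=\pi\in(0,1/2]$. Then $\rho=\pi aT$, and one may take $\kappa=e^{aT}/(1-\pi+\pi e^{aT})$, so that $\theta=\kappa\pi$. Both sides of (3) equal $(1-\pi+\pi e^{aT})^{-1}$. This is less than $e^{-\rho}$, so $\kappa$ cannot be dropped from (4).

Nor can stability be dropped. Under parallel shifts, a single payment placed between two liabilities with matched duration has $\rho=0$ but $V(q,K)<1$.

We turn to shocks with a prescribed modulus. For a nondecreasing function $w$ on $[0,T]$ with $w(0)=0$, and for $0\le a\le\infty$, let

$$K_a(w)=\{k:\ k(t)-k(s)\le w(t-s)\text{ for }s<t,\quad |k(m)|\le a\text{ for }m\in\mathcal M\}.$$

For $\mathcal M=\{m\}$ this is the class in example 1 of Kałuszka and Kondratiuk-Janyska (2004). They applied (2) to it with $W(t)=\int_0^{|t-m|}w(s)\,ds$. The modulus $w(t)=\lambda t$ covers the shocks of Fong and Vasicek, and $w(t)=\lambda t^p$ covers Hölder shocks.

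For $d=(d_m)_{m\in\mathcal M}$ define

$$U_d(s)=\sum_t\sigma_t(s-t)^++\sum_{m<s}d_m,\qquad s\in\mathbb R .$$

Call $d$ **admissible** if $\sum_md_m=D(q)-D_L$ and $U_d\ge0$. Such a vector distributes the duration gap among the outflow dates, and $U_d$ then vanishes outside $[0,T]$. Admissibility of $d=0$ is the classical condition for immunizing multiple liabilities (cf. Shiu, 1988).

Call a level $y>0$ *regular* if it is not a one-sided limit of $U_d$ at a point of $\mathcal T$. For admissible $d$ and regular $y$, the set $\{U_d>y\}$ consists of finitely many nondegenerate intervals with disjoint closures. Let $\mathcal I(y)$ be the family of these closures. Our dispersion measure is

$$N^w(q,d)=\int_0^\infty\sum_{[u,v]\in\mathcal I(y)}w(v-u)\,dy .$$

Slicing by levels is the idea behind the Korneichuk–Stechkin lemma and Korneichuk's rearrangement (see Korneichuk, 1991). The optimality of nested pairs for concave costs is known in optimal transport (McCann, 1999; Nutz and Wang, 2022). We prove directly what is needed here.

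**Theorem 2.** The class $K_a(w)$ is stable. For every feasible $q$ and every admissible $d$,

$$\rho(q,K_a(w))\le a\sum_m|d_m|+N^w(q,d). \tag{5}$$

If $w$ is continuous and concave with $w(T)>0$, then

$$\rho(q,K_a(w))=\min_{d\text{ admissible}}\Big(a\sum_m|d_m|+N^w(q,d)\Big). \tag{6}$$

Two observations will be used in this proof and in the later ones.

(A) Let $a<\infty$ and $b=a+w(T)$. A shock $k\in K_a(w)$ satisfies $k\le b$ on $[m_-,T]$ and $k\ge-b$ on $[0,m_+]$. Hence (1) holds with $\kappa=e^{b(m_+-m_-)}$.

The clipped shock $\max(-b,\min(k,b))$ also lies in $K_a(w)$. Clipping leaves $F_k(t)-F_k(m_-)$ unchanged on $[m_-,m_+]$. It can only raise this difference at other dates, where $\sigma_t=c_t\ge0$. In computing $\rho$ and $V(q,K_a(w))$ we may therefore assume $|k|\le b$. In particular, $\rho<\infty$.

(B) Let $w$ be concave. Put $\gamma_{s,y}(t)=y+w(t-s)$ for $t\ge s$, and $\gamma_{s,y}(t)=\infty$ for $t<s$. If $s'\le s$, then $\gamma_{s,y}-\gamma_{s',y'}$ is nondecreasing on $[s,T]$. So $\gamma_{s,y}-E$ is nondecreasing there whenever $E$ is a minimum of finitely many such curves starting no later than $s$.

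*Proof of theorem 2.* *Step 1: stability.* Let $k\in K_a(w)$ and $s<t$. If $F_k(s)<z\le F_k(t)$, then $k(u)>0$ for some $u\in(s,t)$, and

$$k^z(t)-k^z(s)=-k(s)<k(u)-k(s)\le w(t-s).$$

If $F_k(s)\ge z>F_k(t)$, then $k(u)<0$ for some $u\in(s,t)$, and

$$k^z(t)-k^z(s)=k(t)<k(t)-k(u)\le w(t-s).$$

The other two cases are immediate, and $|k^z|\le|k|$.

*Step 2: the upper bound.* Put $\Lambda_d(k)=\sum_t\sigma_tF_k(t)-\sum_md_mk(m)$. Away from $\mathcal T$ we have $U_d'(s)=-\sum_{t>s}\sigma_t$, so

$$\Lambda_d(k)=-\int_0^Tk(s)U_d'(s)\,ds-\sum_md_mk(m).$$

Let $d$ be admissible. The left and right endpoints in $\mathcal I(y)$ are the points where $U_d$ crosses $y$ upwards and downwards, respectively. Substitute $y=U_d(s)$ on each nonconstant linear piece, and note that the jump at $m$ crosses a set of levels of length $|d_m|$. This gives

$$\Lambda_d(k)=\int_0^\infty\sum_{[u,v]\in\mathcal I(y)}\big(k(v)-k(u)\big)\,dy. \tag{7}$$

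Thus $\Lambda_d\le N^w(q,d)$ on $K_\infty(w)$, and (5) follows.

From now on $w$ is continuous and concave, with $w(T)>0$.

*Step 3: a shock that is extremal on nested intervals.* Take finitely many nondegenerate closed subintervals of $[0,T]$, any two of which are nested or disjoint. We construct $k\in K_\infty(w)$ with $0\le k\le w(T)$ and $k(v)-k(u)=w(v-u)$ for each interval $[u,v]$ of the family.

Order the intervals by increasing left endpoint, putting longer ones first in case of a tie. Start from $k=\gamma_{0,0}$. To process $[u,v]$, put $y=k(v)-w(v-u)$ and replace $k$ by $\min(k,\gamma_{u,y})$. By (B), the new function equals $\gamma_{u,y}$ on $[u,v]$ and is unchanged outside $[u,v)$. So the required equality holds for $[u,v]$.

An endpoint of an earlier interval lies in $[u,v)$ only if that interval also starts at $u$. In that case the preceding step has already made $k$ equal to $\gamma_{u,y}$ on $[u,v]$, and nothing changes. The earlier equalities are therefore preserved.

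All earlier curves start no later than $u$, so induction gives $y\ge0$. Hence $0\le k\le w(T)$. Finally, a minimum of these curves belongs to $K_\infty(w)$, because $w$ is subadditive.

*Step 4: the supremum of $\Lambda_d$.* We claim that

$$\sup_{k\in K_\infty(w)}\Lambda_d(k)=\begin{cases}N^w(q,d)&\text{if $d$ is admissible,}\\ \infty&\text{otherwise.}\end{cases} \tag{8}$$

A constant shock $\alpha$ gives $\Lambda_d=\alpha\,(D(q)-D_L-\sum_md_m)$. For $\alpha>0$, the shock $\alpha\mathbf 1_{[0,s)}$ gives $\Lambda_d=-\alpha U_d(s)$. This proves the second case.

For admissible $d$, apply step 3 to the intervals in all families $\mathcal I(y')$, where $y'$ runs over the regular multiples of $\varepsilon$. There are finitely many of them, and they are nested or disjoint.

Between consecutive nonregular levels the endpoints are affine in $y$, with slopes bounded by some constant $C$. Hence, for $y$ outside a set of measure $O(\varepsilon)$, each $[u,v]\in\mathcal I(y)$ lies in a selected interval $[u',v']$ with $u-u'\le C\varepsilon$ and $v'-v\le C\varepsilon$. Then, for small $\varepsilon$,

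$$k(v)-k(u)\ge k(v')-k(u')-2w(C\varepsilon)\ge w(v-u)-2w(C\varepsilon).$$

The integrand in (7) is bounded uniformly in $\varepsilon$ and vanishes for $y>\sup U_d$. Letting $\varepsilon\to0$ proves (8).

*Step 5: duality.* For $a=\infty$, formula (6) is (8) with $d=0$. For $a<\infty$ and $x\in\mathbb R^{\mathcal M}$, let

$$\varphi(x)=\sup\Big\{\sum_t\sigma_tF_k(t):\ k\in K_\infty(w),\ |k(m)-x_m|\le a\text{ for all }m\in\mathcal M\Big\}.$$

This function is concave, and $\varphi(0)=\rho$ is finite by (A). By concavity of $w$, every function with Lipschitz constant $w(T)/T$ belongs to $K_\infty(w)$. So $\varphi>-\infty$ near zero, and $\varphi$ has a supergradient $d$ at zero.

Given $k\in K_\infty(w)$, take $x_m=k(m)-a\operatorname{sgn}d_m$. The inequality $\varphi(x)\le\rho+\sum_md_mx_m$ yields

$$\Lambda_d(k)+a\sum_m|d_m|\le\rho .$$

By (8), $d$ is admissible and attains equality in (5). □

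For continuous concave $w$, strategy P2 thus becomes

P3: minimize $a\sum_m|d_m|+N^w(q,d)$ over feasible $q$ and admissible $d$.

By (8), this problem is jointly convex in $(q,d)$.

**Example 3.** Let $\mathcal M=\{m\}$ and let $w$ be concave. The only admissible $d$ is $D(q)-m$. The function $U_d(s)$ equals $\sum_tc_t(s-t)^+$ for $s\le m$ and $\sum_tc_t(t-s)^+$ for $s>m$. So each nonempty $\mathcal I(y)$ is a single interval $[u(y),v(y)]$ containing $m$, and

$$N^w=\int w\big(v(y)-u(y)\big)\,dy\le\int\big[w(v(y)-m)+w(m-u(y))\big]\,dy=M^W .$$

Theorems 1 and 2 give

$$V(q,K_a(w))\ge\exp\big(-a|m-D(q)|-N^w\big).$$

We have $N^w<M^W$ if $w$ is strictly concave and payments occur on both sides of $m$. For $w(t)=\lambda t^p$, $0<p\le1$, and payments symmetric about $m$, we have $N^w=2^{p-1}M^W$.

The two measures may rank portfolios differently. Take $p=1/2$ and two duration-matching portfolios, each with two payments:

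| Payment dates | $M^W/\lambda$ | $N^w/\lambda$ |
|---|---|---|
| $m-1,\ m+1$ | $2/3\approx0.667$ | $\sqrt2/3\approx0.471$ |
| $m-\frac14,\ m+9$ | $21/37\approx0.568$ | $3/\sqrt{37}\approx0.493$ |

Strategy P1 prefers the second portfolio. By theorem 3 below, the first has the better guaranteed value when $a=\lambda$ is small.

**Example 4.** Let $w(t)=\lambda t$ and suppose that $d=0$ is admissible. Then $N^w(q,0)=\lambda\int_0^TU_0(s)\,ds=\frac\lambda2\sum_tt^2\sigma_t$. For a long portfolio, (4) gives a Fong–Vasicek inequality for multiple liabilities:

$$V(q,K_a(w))\ge\exp\Big(-\frac{\kappa\lambda}2\big(M_A^2-M_L^2\big)\Big).$$

Here $M_A^2$ and $M_L^2$ are the variances of the payment dates of the assets and of the liabilities.

**Example 5.** The new bound can exceed every guarantee obtained by dividing the assets between the liabilities. Let $T=h+2\delta$, $w(t)=\lambda t^p$ with $0<p<1$, and $a=w(T)$. Place assets of value $1/2$ at $0$ and $T$, and liabilities of value $1/2$ at $\delta$ and $h+\delta$.

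Put $\mu=T^{-1}\int_0^{h+\delta}w(s)\,ds$. The shock $k(t)=w((t-\delta)^+)-\mu$ lies in $K_a(w)$. Relative to the first liability, it multiplies both assets by $e^{-\delta\mu}$. The shock $-k(T-t)$ does the same for the second liability. So no division guarantees a funding ratio above $e^{-\delta\mu}$ for both parts.

Theorems 1 and 2, with $\kappa$ from (A), guarantee $\exp\big(-\frac\kappa2\int_0^\delta w(h+2s)\,ds\big)$. As $\delta,\lambda\to0$, the ratio of the former exponent to the latter tends to $2/(1+p)>1$.

We next bound the loss from below, uniformly over portfolios. In the remaining two theorems $w$ is continuous and concave, $w(T)>0$ and $a<\infty$. We put

$$b=a+w(T),\qquad\beta=\frac{Tb^2}{w(T)},\qquad\kappa=e^{b(m_+-m_-)} .$$

Note that $bT\le\beta$, and hence $\kappa\le e^\beta$.

**Theorem 3.** For every feasible portfolio $q$, with $\rho$ given by (6),

$$\frac{\rho}{1+2\beta}\le1-V(q,K_a(w))\le\kappa\rho . \tag{9}$$

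*Proof.* The right inequality follows from theorem 1 and (A). For the left one, take $k_0\in K_a(w)$ with $|k_0|\le b$ and $\sum_t\sigma_tF_{k_0}(t)\ge0$. Define

$$f(t)=1+\tfrac32\beta-\int_{T/2}^tk_0(s)\,ds,\qquad k=k_0/f .$$

Then $1+\beta\le f\le1+2\beta$ and $e^{-F_k}=f/f(0)$. For $s<t$, concavity of $w$ gives $b^2(t-s)\le\beta w(t-s)$. Therefore

$$k(t)-k(s)=\frac{k_0(t)-k_0(s)}{f(t)}+k_0(s)\frac{f(s)-f(t)}{f(s)f(t)}\le\Big(\frac1{1+\beta}+\frac{\beta}{(1+\beta)^2}\Big)w(t-s)\le w(t-s).$$

Also $|k|\le|k_0|$, so $k\in K_a(w)$. Finally,

$$1-V(q,k)=\frac{\sum_t\sigma_tF_{k_0}(t)}{\sum_tL_tf(t)}\ge\frac{\sum_t\sigma_tF_{k_0}(t)}{1+2\beta}.$$

By (A), the supremum of the numerator over such $k_0$ is $\rho$. □

Consequently, a solution of P3 over any set of feasible portfolios has a worst-case loss at most $\kappa(1+2\beta)$ times the least possible in that set. This factor does not depend on leverage, on the number of payments, or on how small the remaining risk is.

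If $a$ and $w$ are multiplied by $\varepsilon$, so are $\rho$ and $\beta$. Thus (9) shows that, for any fixed portfolio, no smaller measure proportional to the size of the shocks can replace (6) in (4).

When $\beta$ is large, the two sides of (9) are far apart. The last theorem covers this case as well.

**Theorem 4.** Let $0<\varepsilon\le1/6$. Suppose that all dates in $\mathcal T$ are multiples of $\eta=T/J$, where $J$ is an integer and $b\eta+Tw(\eta)\le\varepsilon$. Given the payments of a feasible portfolio $q$, one can find $k\in K_a(w)$ with

$$V(q,k)-12\varepsilon(1+2\kappa S)\le V(q,K_a(w))\le V(q,k).$$

The number of arithmetic operations, comparisons and evaluations of $w$ and $\exp$ is polynomial in $J$, $\beta$ and $1/\varepsilon$.

Suppose that $w(t)=\lambda t^p$ with fixed $p\in(0,1]$, and that the calendar has $J_0$ equal periods. Then any multiple $J$ of $J_0$ with $J\ge(2\beta/\varepsilon)^{1/p}$ will do, so the work is polynomial in $J_0$, $\beta$ and $1/\varepsilon$.

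The proof stores a lower envelope of concave curves on a stack, as in Miller and Myers (1988) and Galil and Giancarlo (1989). It then optimizes over all stack histories by the standard recursion for pushdown automata (Hopcroft and Ullman, 1979).

*Proof.* *Step 1: reduction to finitely many shocks.* If $bT\le\varepsilon$, the error estimate below shows that the zero shock suffices. Otherwise put $\xi=\varepsilon/(bT)$ and $\delta=\xi w(\eta)/2$. Since $w(\eta)\ge w(T)/J$, we have $b/\delta\le2\beta J/\varepsilon$.

Call a sequence $x_0,\dots,x_J$ of multiples of $\delta$ *allowed* if

$$|x_j|\le b,\qquad |x_j|\le a\ \text{ for }j\eta\in\mathcal M,\qquad x_j-x_i\le w((j-i)\eta)\ \text{ for }i<j .$$

Let $k_x$ be its piecewise linear interpolation on the grid. If $Z$ is uniform on $[0,1)$, then $k_x(t)=\mathbb E\,x_{\lfloor t/\eta+Z\rfloor}$ and $\mathbb E\lfloor t/\eta+Z\rfloor=t/\eta$. The Jensen inequality for $w$ now shows that $k_x\in K_a(w)$.

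Conversely, let $k\in K_a(w)$ with $|k|\le b$ and $V(q,k)\le1$. By (A), and because $0\in K_a(w)$, such shocks determine $V(q,K_a(w))$. Round $(1-\xi)k(j\eta)$ towards zero to a multiple $x_j$ of $\delta$. The sequence is allowed, since $2\delta=\xi w(\eta)$.

On $[j\eta,(j+1)\eta]$ we have

$$k((j+1)\eta)-w(\eta)\le k\le k(j\eta)+w(\eta).$$

So at grid points $F_k$ differs from its trapezoidal sum by at most $b\eta+Tw(\eta)\le\varepsilon$. Scaling and rounding add at most $T(\xi b+\delta)\le2\varepsilon$. Hence $|F_{k_x}-F_k|\le3\varepsilon$ on $\mathcal T$, and

$$|V(q,k_x)-V(q,k)|\le(e^{6\varepsilon}-1)\frac{\sum_t|c_t|e^{-F_k(t)}}{B(k)}\le11\varepsilon(1+2\kappa S).$$

It remains to minimize $V(q,k_x)$ over allowed sequences to within $\varepsilon(1+\kappa S)$. The minimum lies in $[-\kappa S,1]$. By bisection in $r$, it suffices to solve $O(\log(1/\varepsilon))$ problems of the form

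$$\text{minimize}\quad\sum_{j=0}^J(c_{j\eta}-rL_{j\eta})\,e^{-\eta\delta z_j/2},\qquad z_j=\sum_{i<j}\frac{x_i+x_{i+1}}\delta . \tag{10}$$

Here $c$ and $L$ vanish off $\mathcal T$. The $z_j$ are integers with $|z_j|\le2Jb/\delta$.

*Step 2: generating the allowed sequences.* Write $\gamma_i(u)=x_i+w((u-i)\eta)$ for integers $u\ge i$, and put $E_j=\min_{i<j}\gamma_i$, with $E_0=\infty$. The pairwise constraints say that $x_j\le E_j(j)$ for all $j$.

We store $E_j$ on $\{j,\dots,J\}$ as a stack of consecutive pieces, the nearest on top. A piece is a triple $(i,x_i,e)$, meaning that $E_j=\gamma_i$ on that piece and that its last index is $e$. A bottom marker represents the curve $+\infty$.

The *state* is $(j,x_j,z_j)$, where $x_j\le E_j(j)$. Let the top symbol have curve $\gamma$ and, unless it is the marker, last index $e$. There are two kinds of move.

1. If $j=J$, or if the top symbol is a piece with $\gamma_j(e)\le\gamma(e)$, remove the top symbol and keep the state.
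2. Otherwise let $e'\le J$ be the last index with $\gamma_j(e')\le\gamma(e')$. Push $(j,x_j,e')$ if $e'>j$. Choose a multiple $x_{j+1}$ of $\delta$ which obeys the size bounds and does not exceed the value at $j+1$ of the curve now on top. Pass to the state $(j+1,x_{j+1},z_{j+1})$ and pay the corresponding term of (10).

By (B), the set where $\gamma_j\le E_j$ is an initial segment $\{j,\dots,e^*\}$. For $j<J$, moves of the first kind remove exactly the pieces that end at or before $e^*$.

If the marker is then on top, $e'=e^*=J$. If not, the top curve satisfies $\gamma(e^*)\ge E_j(e^*)\ge\gamma_j(e^*)$ and $\gamma(e^*+1)=E_j(e^*+1)<\gamma_j(e^*+1)$. By (B), again $e'=e^*$.

So after a move of the second kind the stack represents $E_{j+1}$. The complete runs, started from any $x_0$ obeying the size bounds and with only the marker on the stack, generate exactly the allowed sequences.

*Step 3: the recursion.* There are polynomially many states and stack symbols, and each move depends only on the state and the top symbol. Let $C(P,X,P')$ be the least cost of a run that starts in state $P$ with $X$ on top and first removes $X$ in state $P'$. Put $C=\infty$ if there is no such run.

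If the first move removes $X$, then $C$ is zero for $P'=P$ and infinite otherwise. If not, the first move leads to a state $P_1$ with time index $j+1$. The least remaining cost is $C(P_1,X,P')$ if nothing was pushed. If $X'$ was pushed, it is

$$\min_{P_2}\big[C(P_1,X',P_2)+C(P_2,X,P')\big].$$

Both $P_1$ and $P_2$ have time index greater than $j$. Minimizing over the first move therefore determines $C$ by downward induction on $j$, in polynomially many operations.

Now take $X$ to be the marker, minimize over the initial and final states, and add the term $j=0$ of (10). This solves (10), and the recorded choices give a minimizing sequence. □

The polynomial in theorem 4 has high degree, and we make no claim about practical speed. The theorem evaluates a given portfolio, while the choice of portfolio is covered by theorem 3. For classes with a two-sided modulus, our lower bounds on $V$ remain valid by inclusion, but we do not claim (6) or the left inequality in (9).

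## O OSTREJ NIERÓWNOŚCI DURACYJNO-DYSPERSYJNEJ DLA WIELU ZOBOWIĄZAŃ

**Streszczenie.** Nierówność Kałuszki i Kondratiuk-Janyskiej (2004) rozszerzono na skończone strumienie zobowiązań i portfele z krótką sprzedażą, dla klas zaburzeń zamkniętych na obcinanie. Dla zaburzeń o ciągłym, wklęsłym module wzrostu wyznaczono dokładną postać wykładnika. Gdy zaburzenia są ponadto ograniczone w terminach wypłat, oszacowano błąd względny niezależnie od dźwigni, a dla terminów leżących na regularnej siatce podano algorytm przybliżania wartości gwarantowanej.
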